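\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{propo}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{assumption}[thm]{Assumption}
\def\E{\mathbb E}\def\hE{\widehat{\mathbb E}}\def\prob{\mathbb P}
\def\Q{\mathbb Q}\def\reals{\mathbb R}\def\normal{\mathsf N}\def\sT{\mathsf T}
\def\SR{\mathsf{SR}}\def\AR{\mathsf{AR}}\def\BR{\mathsf{BR}}
\def\eps{\varepsilon}\def\vph{\varphi}\def\hth{\widehat\theta}
\def\cE{\mathcal E}\def\cP{\mathcal P}\def\cV{\mathcal V}
\def\asep{\alpha_{\rm sep}}\def\sign{{\rm sign}}

\title{Adversarial training for nonlinear latent models:\\ A sharp sample size threshold for the boundary risk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Low-dimensional latent structure can remove the tradeoff between standard and robust accuracy. For features $x=\vph(Wz)\in\reals^d$ with $z\in\reals^k$, Javanmard and Mehrabi showed that adversarial training has vanishing boundary risk at every sample size when $\vph$ is the identity, and they observed vanishing boundary risk numerically for nonlinear $\vph$. In this paper, we show that the nonlinear case is governed by a sharp threshold. With $n\asymp d$ samples and adversary's power $\eps$, the boundary risk vanishes exactly when $n$ is asymptotically at least $n_*=\gamma^2d/(\eps^2\,\E\,{\rm Var}(y|x))$, where $\gamma$ measures the nonlinearity of $\vph$. This holds even though $d/k\to\infty$ and some linear classifier is asymptotically optimal for both risks. Below the threshold, the standard risk can be arbitrarily close to optimal while the adversarial risk is arbitrarily close to one. In a limiting regime, the adversarial risk increases with $n$ from the Bayes risk to one, and then drops back to the Bayes risk at $n_*$.
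\end{abstract}

\section{Introduction}
Small perturbations of the input can change the predictions of an accurate classifier. The most common defense is adversarial training \cite{madry}, which minimizes the worst-case loss around each training point. It often lowers the accuracy on clean data, and for some distributions no classifier is optimal in both senses \cite{tsipras}.

Javanmard and Mehrabi \cite{JM} showed that this conflict can disappear for low-dimensional data. In their model, the features $x=\vph(Wz)$ are generated from a $k$-dimensional Gaussian vector $z$, a matrix $W\in\reals^{d\times k}$ and an entrywise map $\vph$. If the adversary's $\ell_2$ power satisfies $\eps/\sigma_{\min}(W)\to0$, then the Bayes-optimal classifier has vanishing \emph{boundary risk}, which is the difference between its adversarial and standard risks.

That classifier is built from $W$ and $\vph$, whereas adversarial training uses neither. For $\vph(s)=s$, Theorem 3.4 of \cite{JM} shows that an adversarially trained linear classifier has vanishing boundary risk under the same condition, whatever the sample size. Simulations in \cite{JM}, run at a single sample size, show the same behavior for three nonlinear maps. This leads to the following question:
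\begin{quote}
\emph{(*) When the manifold is curved, does the robustness of adversarial training depend on the number of samples? If so, is the required number set by the latent or by the ambient dimension?}
\end{quote}
We show that it is set by the ambient dimension. The nonlinearity creates about $d$ weak directions that can fit the label noise, and adversarial training suppresses them only beyond an explicit sample size.

\subsection{Summary of contributions}
We consider the Gaussian mixture model and the logistic model, with random $W$, $n\asymp d$ and $k^L\ll d\ll k^{L+1}$ for an integer $L\ge1$. Let $\gamma$ be the Gaussian $L^2$ distance from $\vph$ to the polynomials of degree at most $L$.
\begin{itemize}
\item We derive the limiting standard and adversarial risks of adversarial training, and prove that the boundary risk vanishes if and only if $\lim n/n_*\ge1$, where
\[
n_*=\frac{\gamma^2\,d}{\eps^2\,\E\,{\rm Var}(y|x)}\,.
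\]
No fixed weight decay moves this threshold. In particular, the guarantee of \cite{JM} for the identity map extends to no non-affine $\vph$.
\item For each of the three nonlinear maps simulated in \cite{JM}, and each $\eps>0$, we find regimes in which their estimator has nearly optimal standard risk and adversarial risk nearly one. For large $L$ and small weight decay, the adversarial risk at $n<n_*$ tends to $\prob(y\,\E[y|x]\le\sqrt{n/n_*})$.
\item We show that $n\gg k$ samples suffice, with no knowledge of $W$ or $\vph$, if one trains against a suitably stronger adversary.
\end{itemize}

\subsection{Related work}
Precise asymptotics for adversarial training on Gaussian features are derived in \cite{JS,taheri,tanner}, and \cite{JS} locates the threshold for robust separability. Our threshold lies strictly above its counterpart in our model. The closest analysis for latent models is \cite{VZL}, where the design is Gaussian and $n,d,k$ are proportional. The work \cite{HJ} treats random features regression in that proportional regime, with perturbations of $z$ rather than $x$. More data can hurt adversarial training in other models \cite{min}, and so can interpolation \cite{don}. Here the failure can be total, although the adversary has asymptotically no effect on the best linear classifier.

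For regression, \cite{rib23,rib25} relate adversarial training to the square-root Lasso and bound its error for radii of order $n^{-1/2}$. Proposition~\ref{pro:cure} is a classification analogue, proved by standard arguments. The high-degree part of a feature map is known to act as a ridge penalty \cite{MMM}, and the mechanism behind Theorem~\ref{thm:worst} is related to the proliferation of support vectors \cite{HMX}.

Our proof passes through a Gaussian surrogate for the features. This principle comes from \cite{goldt,HL,MS}, and the conditional form needed here is that of \cite{wen}, where it is proved for $n\asymp d\asymp k^2$. These results do not cover our objective and scaling, so we prove the required instance directly. We use free energy smoothing as in \cite{MS}, and Lindeberg swapping with a Wiener chaos central limit theorem as in \cite{wen}. The form of our limiting problem is related to the Wasserstein bounds of \cite{MZ}.

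\section{Problem Formulation}
\noindent{\bf Notations.} We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor, $s_\pm=\max(\pm s,0)$, and $a\ll b$ for $a/b\to0$. The orthonormal Hermite polynomials are $H_0,H_1,\dots$, and $\hE$ denotes the average over the training set. Throughout, $\xi\sim\normal(0,1)$ is independent of the data.

\subsection{Adversarial setting}
For the classifier $\sign(x^\sT\theta)$ and $\ell_2$ perturbations of size $\eps$, the standard, adversarial and boundary risks are
\[
\SR(\theta)=\prob(yx^\sT\theta\le0),\qquad \AR(\theta)=\prob(yx^\sT\theta\le\eps\|\theta\|),\qquad \BR=\AR-\SR\,.
\]
Given $n$ i.i.d.\ samples, adversarial training returns a minimizer $\hth$ of the convex function
\begin{equation}\label{eq:erm}
\Psi_n(\theta)=\hE\,\ell\big(yx^\sT\theta-\eps\|\theta\|\big)+\lambda\|\theta\|^2,\qquad \ell(s)=\log(1+e^{-s})\,.
\end{equation}
The estimator of \cite{JM} corresponds to $\lambda=0$.

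\subsection{Data generative model}
Let $x=\vph(Wz)$. The rows $w_1,\dots,w_d$ of $W$ are independent and uniform on the unit sphere of $\reals^k$, as in \cite[Proposition 3.2]{JM}, so that $\sigma_{\min}(W)\sim\sqrt{d/k}$ when $d\gg k$. All risks are conditional on $W$ and the training set. The map $\vph$ is strictly increasing with at most polynomial growth. We write
\[
\vph=\sum_{j\ge0}c_jH_j,\qquad \gamma_L^2=\sum_{j>L}c_j^2,\qquad \cP_L={\rm span}\{H_j:\ j\le L,\ c_j\ne0\}\,.
\]
Monotonicity gives $c_1>0$. Fix $m>0$ and a unit vector $u$, and put $t=u^\sT z$. Our results hold in both of the following settings.
\begin{itemize}
\item {\bf Gaussian mixture model.} The label $y$ is uniform on $\{\pm1\}$, and $z\sim\normal(ymu,I_k)$.
\item {\bf Logistic model.} Here $z\sim\normal(0,I_k)$, and $\prob(y=1|z)=1/(1+e^{-2mt})$.
\end{itemize}
In both cases $\E[y|x]=\tanh(mt)$, and the law of $(y,t)$ does not depend on the dimensions. The Bayes risk and the noise level are
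\[
\SR^*=\prob(yt\le0),\qquad V=\E\,{\rm Var}(y|x)=1-\E\tanh^2(mt)\,.
\]

\subsection{Asymptotic regime}
For $\kappa>0$ define
\[
S_L(\kappa)=\min_{p\in\cP_L}\E\big(\kappa-yp(t)-\gamma_L\xi\big)_+^2,\qquad \asep=\frac{\gamma_L^2}{S_L(\eps)},\qquad \alpha_*=\frac{\gamma_L^2}{\eps^2V}\,.
\]
The number $\asep$ is the counterpart of the separability threshold in \cite{JS}. We drop the index $L$ when it is fixed.

\begin{assumption}\label{ass}
The numbers $\eps,\alpha>0$, $\lambda\ge0$ and the integer $L\ge1$ are fixed, $\gamma_L>0$, and
\[
k\to\infty,\qquad k^L\ll d\ll k^{L+1},\qquad n/d\to\alpha\,.
\]
Moreover, either $\lambda>0$ or $\alpha>\asep$.
\end{assumption}

In this regime $\eps/\sigma_{\min}(W)\to0$. By Lemma~\ref{lem:approx} with $j=1$, some linear classifier has $\AR\to\SR^*$. Any excess risk is therefore due to the training method.

\section{Main results}
\subsection{Limiting risks of adversarial training}
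For a function $f$, a random variable $Y$ and $b\ge0$, let
\[
\cE_f(Y,b)=\inf\{\E f(Y+\zeta):\ \E\zeta^2\le b^2\},
\]
where $\zeta$ may be coupled with $Y$ in any way. For $p\in\cP$ and $r\ge0$, define
\[
\Psi(p,r)=\cE_\ell\big(yp(t)+\gamma r\xi-\eps r,\ \gamma r/\sqrt\alpha\big)+\lambda r^2\,.
\]

\begin{thm}\label{thm:limit}
Under Assumption~\ref{ass}, $\Psi$ has a unique minimizer $(p_*,r_*)$. With probability tending to one, \eqref{eq:erm} has a minimizer. For any choice $\hth$ of it, we have in probability $\|\hth\|\to r_*$ and
\[
\SR(\hth)\to\SR_\infty:=\prob\big(yp_*(t)+\gamma r_*\xi\le0\big),\qquad
\AR(\hth)\to\AR_\infty:=\prob\big(yp_*(t)+\gamma r_*\xi\le\eps r_*\big)\,.
\]
\end{thm}
The proof is in Section~\ref{pf:limit}. The signal $p(t)$ costs a negligible norm, so all of $r$ is spent on fitting the sample. It buys the correction $\zeta$ on the training points, at the price of the noise $\gamma r\xi$ and the lost margin $\eps r$. The next theorem determines when the estimator pays this price.

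\begin{thm}\label{thm:threshold}
Under Assumption~\ref{ass}, we have $\asep<\alpha_*$, and the following hold.
\begin{itemize}
\item[(a)] If $\alpha\ge\alpha_*$, then $\AR_\infty=\SR_\infty=\SR^*$.
\item[(b)] If $\alpha<\alpha_*$, then $\AR_\infty>\SR_\infty>\SR^*$.
\end{itemize}
\end{thm}
We prove this in Section~\ref{pf:threshold}. If $\vph$ is not affine then $\gamma_1>0$, so the unregularized estimator has nonvanishing boundary risk on the nonempty interval $\alpha\in(\asep,\alpha_*)$. Note that $\alpha_*$ increases when the adversary becomes weaker or the labels become cleaner.

\medskip
\noindent{\bf Example.} The nonlinear maps simulated in \cite{JM} are
\begin{equation}\label{eq:maps}
s/4+3\,\sign(s)/4,\qquad s+\sign(s)s^2,\qquad \tanh(s)\,.
\end{equation}
Their values of $\gamma_1^2$ are $\frac9{16}(1-\frac2\pi)$, $3-\frac8\pi$ and about $0.027$. The Gaussian mixture with $m=1$ has $V\approx0.45$, so at $\eps=1$ the thresholds $\alpha_*$ are about $0.45$, $1.01$ and $0.06$. Those simulations use $n/d=3$ and $\eps\ge1$, above all three thresholds. They have small dimensions and Gaussian rows, so the comparison is only indicative, but it agrees with part (a).

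\subsection{How large can the boundary risk be?}
Every classifier has $\BR\le1-\SR^*$. Adversarial training comes arbitrarily close to this bound.

\begin{thm}\label{thm:worst}
Fix $\eps>0$ and suppose that $c_j\ne0$ for all odd $j$, which holds for each map in \eqref{eq:maps}.
\begin{itemize}
\item[(a)] Let $\lambda=0$. For every $\delta>0$ and all sufficiently large $L$, there is an open interval of values $\alpha\in(\asep,\alpha_*)$ on which
\[
\SR_\infty\le\SR^*+\delta,\qquad \AR_\infty\ge1-\delta\,.
\]
\item[(b)] Let $\alpha=\rho\,\alpha_*$ with $\rho>0$ fixed. Then $\lim_{L\to\infty}\lim_{\lambda\downarrow0}\SR_\infty=\SR^*$, and
\[
\lim_{L\to\infty}\lim_{\lambda\downarrow0}\AR_\infty=
\begin{cases}\prob\big(y\tanh(mt)\le\sqrt\rho\big),&\rho<1,\\ \SR^*,&\rho\ge1.\end{cases}
\]
\end{itemize}
\end{thm}
The proof is in Section~\ref{pf:worst}. The curve in (b) rises strictly from $\SR^*$ to one on $(0,1)$ and then jumps back, while the standard risk stays constant. The reason is that the normalized test score $x^\sT\hth/\|\hth\|$ approaches $\kappa\,\E[y|x]$, where $\kappa=\eps/\sqrt\rho$ plays the role of the training margin. This score has the optimal sign, but its magnitude is less than $\kappa$. As $\kappa$ decreases to $\eps$, almost every test point comes within reach of the adversary.

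\subsection{Can a stronger training adversary restore the latent dimension?}
Since $n_*\propto d/\eps^2$, it is natural to train with a larger radius than the one used at test time.

\begin{propo}\label{pro:cure}
Let $k\to\infty$ and $d\gg k$. Use \eqref{eq:erm} with $\lambda=0$ and a training radius $\eps'$ such that $\sqrt{d/n}\ll\eps'\ll\sqrt{d/k}$. Then a minimizer exists with probability tending to one, and its adversarial risk at any radius $\eps\le\eps'$ converges to $\SR^*$ in probability.
\end{propo}
Such a radius exists whenever $n\gg k$. The proof is in Section~\ref{pf:cure}.

\section{Conclusion}
In nonlinear latent models, the absence of a tradeoff at the population level does not make adversarial training robust. Training at the test radius succeeds only from the sample size $n_*$ onward, and it can fail on almost all test points just below $n_*$. Our analysis does not cover bounded $k$ or the scalings $d\asymp k^L$. For $\alpha\le\asep$ it requires positive weight decay, which is sent to zero only after the dimensions diverge.

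\appendix
\section{Proof of theorems and technical lemmas}
\subsection{Technical lemmas}
Let $\Q$ be the law under which $y$ is a uniform sign independent of $z\sim\normal(0,I_k)$, and let $\|\cdot\|_\Q$ be its $L^2$ norm. Then $d\prob/d\Q=q(yt)$, where $q(s)=e^{ms-m^2/2}$ or $q(s)=2/(1+e^{-2ms})$. By H\"older's inequality,
\begin{equation}\label{eq:holder}
\|F\|_{L^{3/2}(\prob)}\le C\|F\|_\Q\,.
\end{equation}
Put $F_\theta=\theta^\sT\vph(Wz)$. Let $F_\theta^{\le J}$ and $F_\theta^{>J}$ be the parts coming from the terms $j\le J$ and $j>J$ of $\vph$. With $G=WW^\sT$, we have $\E_\Q H_i(w_a^\sT z)H_j(w_b^\sT z)=\mathbf 1_{i=j}G_{ab}^j$. We write $G^{\circ j}$ for the entrywise power.

Since $\E\|x\|^2\le Cd$, symmetrization and contraction \cite[Theorem 4.12]{LT} give, for $1$-Lipschitz $f$,
\begin{equation}\label{eq:rad}
\E\sup_{\|\theta\|\le r}\big|(\hE-\E)f(yF_\theta)\big|\le Cr\sqrt{d/n}\,.
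\end{equation}
For such $f$, the quantity $\cE_f(Y,b)$ is $1$-Lipschitz in $b$, and in the law of $Y$ for the Wasserstein distance $W_1$. If $f$ is also convex, its infimum is attained, by Jensen's inequality and weak compactness.

\begin{lemma}\label{lem:approx}
Suppose that $c_j\ne0$, $k\to\infty$ and $d\gg k^j$. There is $\theta=\theta(W)$ with $\|\theta\|=O_P(\sqrt{k^j/d})$ and $\|F_\theta-H_j(t)\|_\Q=o_P(1)$.
\end{lemma}
\begin{proof}
Let $\pi_j$ be the monic orthogonal polynomial of degree $j$ for the law of $\tau=w_1^\sT u$. The moments of $\sqrt k\tau$ converge to Gaussian moments, so $\E\pi_j^2\sim j!k^{-j}$ and $\pi_j(1)\to1$. Set $\psi=\pi_j/(c_j\E\pi_j^2)$ and $\theta_a=\psi(w_a^\sT u)/d$. Then $\E\|\theta\|^2=O(k^j/d)$.

The function $F_\theta$ is an average of $d$ i.i.d.\ elements of $L^2(\Q)$ with second moment $O(k^j)$, so it is within $o_P(1)$ of its mean $\bar F$. We have $\E_\Q\bar FH_j(t)=c_j\E[\tau^j\psi]=1$. By the Funk--Hecke formula,
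\[
\|\bar F\|_\Q^2=\frac{\E\psi^2}{\psi(1)}\sum_{i\ge j}c_i^2\,\E[\tau^i\psi]=\frac{c_j+O(k^{-1/2})}{c_j\pi_j(1)}\to1\,,
\]
where we used $|\E\tau^i\psi|^2\le\E\tau^{2j+2}\,\E\psi^2$ for $i>j$. Hence $\|\bar F-H_j(t)\|_\Q\to0$.
\end{proof}

From here to the end of Section~\ref{pf:limit}, Assumption~\ref{ass} is in force. Concentration on the sphere and Markov's inequality show that, with probability tending to one,
\begin{equation}\label{eq:W}
\mu:=\max_{a\ne b}|G_{ab}|\le C\sqrt{\frac{\log k}k},\qquad \sum_{a\ne b}G_{ab}^{2L+2}=o(d),\qquad \sum_a(w_a^\sT u)^{2L+2}=o(1)\,.
\end{equation}
It therefore suffices to treat a deterministic sequence of matrices that satisfies \eqref{eq:W}, and for which each $p\in\cP$ admits vectors $\theta$ with $\|\theta\|+\|F_\theta-p(t)\|_\Q\to0$. The lemmas below hold for every sequence satisfying their hypotheses, so their errors are uniform over families that satisfy the hypotheses uniformly.

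As $d\mu^{2L+3}\to0$, Gershgorin's theorem gives
\begin{equation}\label{eq:tail}
\|F_\theta^{>J}\|_\Q^2\le2\gamma_J^2\|\theta\|^2\qquad(J\ge2L+2)\,.
\end{equation}
Let $M_{ij}(v)=\sum_av_a\,w_a^{\otimes i}(w_a^{\otimes j})^\sT$, and define the norms
\[
N_1(v)=\|v\|_\infty+\sum_{j>L}2^{-j}\|(G^{\circ j}-I)v\|+\sum_{i,j\ge1}2^{-i-j}\|M_{ij}(v)\|_{\rm op},\qquad N(v)=N_1(v)+\|F_v^{\le L}\|_\Q\,.
\]
Call a sequence $v$ \emph{diffuse} if $\|v\|=O(1)$ and $N(v)\to0$. By \eqref{eq:tail}, a diffuse sequence satisfies
\begin{equation}\label{eq:var}
\|F_v\|_\Q^2=\gamma^2\|v\|^2+o(1)\,.
\end{equation}

\begin{lemma}\label{lem:dec}
For $g\sim\normal(0,I_d/d)$ we have $\E N_1(g)\to0$. Moreover, fix $R$ and let $\Theta=\{\theta:\|\theta\|\le R,\ \|F_\theta\|_\Q\le R\}$. There are $\eta\to0$ and a set of $e^{o(d)}$ centers such that each $\theta\in\Theta$ equals $\theta'+v$, where $\theta'$ is a center and
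\[
\|\theta'\|\le R,\qquad \|F_{\theta'}\|_\Q\le C,\qquad N(v)+|v^\sT\theta'|\le\eta\,.
\]
\end{lemma}
\begin{proof}
We have $\E\|g\|_\infty\to0$. By \eqref{eq:W}, $\E\|(G^{\circ j}-I)g\|^2\to0$ uniformly in $j>L$. By Wick's formula,
\[
\E\,{\rm tr}\big[(M_{ij}(g)M_{ij}(g)^\sT)^2\big]=d^{-2}\sum_{a,b}\big(G_{ab}^{2i}+G_{ab}^{2j}+G_{ab}^{2i+2j}\big)\le3(d^{-1}+\mu^2)\,.
\]
This proves the first claim.

The dual Sudakov inequality \cite[Section 3.3]{LT} covers the Euclidean ball of radius $R$ by at most $\exp(CdR^2(\E N_1(g))^2/\delta^2)$ balls of $N_1$-radius $\delta$. The functions $F^{\le L}_\theta$, $\theta\in\Theta$, lie in a ball of radius $R$ and dimension $\binom{k+L}L=o(d)$. Intersecting the two covers, we find $\delta\to0$ and a $\delta$-net of $\Theta$ for $N$, contained in $\Theta$, of size $e^{o(d)}$.

Choose integers $K\to\infty$ with $K\le d$ and $3^K\delta\to0$. For a net point $\bar\theta$ and $0\le i\le K$, let $\theta^{(i)}$ be the point of least Euclidean norm in the $N$-ball of radius $3^i\delta$ around $\bar\theta$. These norms are nonincreasing and at most $R$. So some $i<K$ has $\|\theta^{(i)}\|^2-\|\theta^{(i+1)}\|^2\le R^2/K$. Take $\theta'=\theta^{(i)}$ as the center.

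Suppose that $\theta\in\Theta$ and $N(\theta-\bar\theta)\le\delta$. Then $v=\theta-\theta'$ has $N(v)\le2\cdot3^i\delta$ and $\|v\|\le2R$. For $|s|\le1$ the point $\theta'+sv$ lies in the next ball, whence $2s\,v^\sT\theta'+4s^2R^2\ge-R^2/K$. Taking $s=\pm K^{-1/2}$ gives $|v^\sT\theta'|\le3R^2/\sqrt K$. The bound on $F_{\theta'}$ follows from \eqref{eq:var}.
\end{proof}

\begin{lemma}\label{lem:clt}
Let $\|\theta\|+\|F_\theta\|_\Q=O(1)$. Fix $M$, and let $v_1,\dots,v_M$ be diffuse with $v_l^\sT\theta\to0$. For bounded continuous $\phi$ and an independent $g\sim\normal(0,I_d)$,
\[
\E\phi(y,t,F_\theta,yF_{v_1},\dots,yF_{v_M})-\E\phi(y,t,F_\theta,\gamma g^\sT v_1,\dots,\gamma g^\sT v_M)\to0\,.
\]
\end{lemma}
\begin{proof}
The density $q(yt)$ is continuous and has a fixed law, so we may work under $\Q$. There $y$ is an independent sign and can be dropped. Linear combinations of diffuse sequences are diffuse. By tightness and characteristic functions, it suffices to show that for one such $v$, $F_v$ is asymptotically $\normal(0,\gamma^2\|v\|^2)$ and independent of $b_1t+b_2F_\theta$, for fixed $b_1,b_2$. By \eqref{eq:tail} we may truncate at a fixed degree $J$ and let $J\to\infty$ afterwards.

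Put $A=b_1t+b_2F_\theta^{\le J}$. Let $B_j$ be the degree $j$ part of $F_v$, and set $B=\sum_{L<j\le J}B_j$ and $\tilde B=\sum_{L<j\le J}B_j/j$. For $\chi(s)=\E_\Q e^{{\rm i}(A+sB)}$, Gaussian integration by parts gives
\[
\chi'(s)=-\E_\Q\big[\langle\nabla\tilde B,\nabla A+s\nabla B\rangle\,e^{{\rm i}(A+sB)}\big]\,.
\]
We claim that $\langle\nabla\tilde B,\nabla A\rangle$ and $\langle\nabla\tilde B,\nabla B\rangle-\E_\Q B^2$ tend to zero in $L^2(\Q)$. This yields $\chi(1)=e^{-\E_\Q B^2/2}\chi(0)+o(1)$, as required.

The degree $j$ part of $F_v$ is the multiple Wiener integral of $c_jT_j(v)/\sqrt{j!}$, where $T_j(v)=\sum_av_aw_a^{\otimes j}$. By the product formula \cite[Theorem 2.7.10]{NP}, the inner product of the gradients of two such integrals, with kernels $T,T'$ of orders $j,i$, is a fixed linear combination of the integrals of the contractions $T\otimes_rT'$, $1\le r\le\min(i,j)$. Here $T=T_j(v)$ with $j>L\ge1$. The kernel $T'$ is $u$ or $c_iT_i(\vartheta)$ with $\vartheta\in\{\theta,v\}$, and it has bounded norm.

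If $r<j$, then $\|T\otimes_rT'\|\le\|M_{j-r,r}(v)\|_{\rm op}\|T'\|\to0$. If $r=j\le i$, then
\[
T_j(v)\otimes_jT_i(\vartheta)=\sum_a\vartheta_a(G^{\circ j}v)_a\,w_a^{\otimes(i-j)}
\]
is within $\|\vartheta\|\|(G^{\circ j}-I)v\|=o(1)$ of $\sum_a\vartheta_av_aw_a^{\otimes(i-j)}$. For $i>j$, the squared norm of this sum is at most $\|\vartheta\|^2(\|v\|_\infty^2+\mu\|v\|^2)\to0$. For $i=j$ it is the constant $v^\sT\vartheta$, which tends to zero when $\vartheta=\theta$. Only the mean of $\langle\nabla\tilde B,\nabla B\rangle$ remains, and that equals $\E_\Q B^2$.
\end{proof}

In the next two lemmas, each sample is given its own independent standard Gaussian vector $g$.

\begin{lemma}\label{lem:swap}
Let $f\ge0$ be $1$-Lipschitz and $\|\theta\|+\|F_\theta\|_\Q=O(1)$. Let $\cV$ be nonempty compact sets on which, uniformly, $\|v\|=O(1)$ and $N(v)+|v^\sT\theta|\to0$. Then
\[
\E\min_{v\in\cV}\hE f(yF_\theta+yF_v)-\E\min_{v\in\cV}\hE f(yF_\theta+\gamma g^\sT v)\to0\,.
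\]
\end{lemma}
\begin{proof}
Replace $\cV$ by a Euclidean $\delta$-net in $\cV$ of size at most $(C/\delta)^d$. By \eqref{eq:holder}, \eqref{eq:rad} and \eqref{eq:var}, applied to $|F_{v-v'}|$, this changes the first term by at most $C\delta+o(1)$. The same bound holds for the Gaussian term. Next replace each $\min_v(\cdot)$ by $-(\beta n)^{-1}\log\sum_ve^{-\beta n(\cdot)}$, at a cost of at most $C\beta^{-1}\log(C/\delta)$.

Now exchange the samples one at a time. Each exchange changes the expectation by $(\beta n)^{-1}\E[\log U-\log U']$, where
\[
U=\int e^{-\beta f(yF_\theta+yF_v)}\,\nu(dv),\qquad U'=\int e^{-\beta f(yF_\theta+\gamma g^\sT v)}\,\nu(dv),
\]
and the probability measure $\nu$ on the net depends only on the other samples. Condition on $\nu$. By Lemma~\ref{lem:clt}, $\E U^M-\E (U')^M\to0$ for every $M$, uniformly in $\nu$. As $U,U'\in[0,1]$, polynomial approximation gives the same conclusion for the function $\max(\log U,-K)$. By Jensen's inequality, $0\le-\log U\le\beta\int f\,d\nu$, which is bounded in $L^{3/2}$, and likewise for $U'$. So the truncation costs $O(K^{-1/2})$ for fixed $\beta$. The $n$ exchanges thus contribute $o(1)$ in total. Finally let $\beta\to\infty$, and then $\delta\to0$.
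\end{proof}

\begin{lemma}\label{lem:gordon}
Let $f\ge0$ be $1$-Lipschitz and fix $r\ge0$. Let $Y_1,\dots,Y_n$ be i.i.d.\ copies of a variable $Y$ that is bounded in $L^{3/2}$ as $n$ varies, independent of the Gaussian vectors. Put $e_n=\cE_f(Y+\gamma r\xi,\gamma r/\sqrt\alpha)$. With $v$ ranging over a space of dimension $d-o(d)$,
\[
\E\min_{\|v\|=r}\hE f(Y+\gamma g^\sT v)\ge e_n-o(1)\,.
\]
If $f$ is convex, then $\E\min_{\|v\|\le r}\hE f(Y+\gamma g^\sT v)\le e_n+o(1)$.
\end{lemma}
\begin{proof}
Absorb $\gamma$ into $r$. Write $\mathbf Y=(Y_i)$ and $\bar f(b)=n^{-1}\sum_if(b_i)$, and let $\mathbf G$ have rows $g_i$. Since $\bar f$ is $n^{-1/2}$-Lipschitz, each minimum equals
\[
\Gamma=\min_{v,b}\max_{\|s\|\le n^{-1/2}}\ s^\sT\mathbf Gv+s^\sT(\mathbf Y-b)+\bar f(b)\,.
\]
Let $\Gamma'$ be obtained by replacing $s^\sT\mathbf Gv$ with $\|v\|\boldsymbol\xi^\sT s+\|s\|\mathbf g^\sT v$, for independent standard Gaussian vectors $\boldsymbol\xi,\mathbf g$. The Gaussian min-max theorem \cite{TOH,TAH} states that, on compact domains, $\prob(\Gamma<c)\le2\prob(\Gamma'\le c)$. For convex-concave problems on convex compact domains it also gives $\prob(\Gamma>c)\le2\prob(\Gamma'\ge c)$. To accommodate $b$, restrict it to a ball, apply the theorem to the variable $(v,\delta b)$, and let $\delta\to0$ and then the radius tend to infinity.

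On the sphere $\|v\|=r$, optimizing over $s$ and $v$ gives
\[
\Gamma'=\min_b\Big\{\bar f(b)+n^{-1/2}\big(\|\mathbf Y+r\boldsymbol\xi-b\|-r\|\mathbf g\|\big)_+\Big\}=\min_{\|\zeta\|\le r\|\mathbf g\|}\bar f(\mathbf Y+r\boldsymbol\xi+\zeta)\,.
\]
On the ball, $\Gamma'$ is at most this value. The value is at least $\cE_f$ evaluated at the empirical law of $Y_i+r\xi_i$ and the radius $r\|\mathbf g\|/\sqrt n$, with equality for convex $f$ by Jensen's inequality. That empirical law is within $o_P(1)$ of the true law in $W_1$, and $\|\mathbf g\|/\sqrt n\to\alpha^{-1/2}$. This proves both bounds in probability. They pass to expectations because $\Gamma$ is bounded in $L^{3/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:limit}}\label{pf:limit}
\noindent{\bf Step 1: the limiting problem.} Let $\Psi^0$ be defined like $\Psi$, with $\lambda=0$ and with $s_-$ in place of $\ell(s)$. It is continuous and positively homogeneous, and $\Psi\ge\Psi^0+\lambda r^2$. Both labels have positive probability given $t$, so $\E(yp(t))_-\ge c\|p\|_\Q$ on $\cP$ for some $c>0$. Consequently,
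\begin{equation}\label{eq:rec}
\Psi^0(p,r)\ge c\|p\|_\Q-Cr,\qquad \Psi^0(p,1)=0\iff\E(\eps-yp-\gamma\xi)_+^2\le\gamma^2/\alpha\,.
\end{equation}
Thus $\Psi$ is coercive if $\lambda>0$ or $\alpha>\asep$, and it attains its minimum $\Psi_*$.

The problem is jointly convex in $(p,r,\zeta)$, where we may take $\zeta$ to be a function of $(y,t,\xi)$. An optimal $\zeta$ is nonnegative and saturates its constraint, since otherwise we could replace it by $|\zeta|$ or add a constant. Consider two minimizers $(p_i,r_i,\zeta_i)$. Their midpoint also saturates the constraint, so $\zeta_i=r_i\zeta$ for a common $\zeta\ge0$. Strict convexity of $\ell$ gives
\[
y(p_1-p_2)+(r_1-r_2)(\gamma\xi-\eps+\zeta)=0\,.
\]
If $r_1\ne r_2$, this contradicts $\zeta\ge0$ for large $\xi$. Hence $r_1=r_2$ and $p_1=p_2$.

We now use the set $\Theta$ of Lemma~\ref{lem:dec}, with $R=\|p_*\|_\Q+(1+\gamma)r_*+1$.

\medskip\noindent{\bf Step 2: upper bound.} Choose $\theta^0$ with $\|\theta^0\|+\|F_{\theta^0}-p_*(t)\|_\Q\to0$. The subspace $\mathcal U=\{v:F_v^{\le L}=0\}$ has dimension $d-o(d)$. Take $f=\ell(\cdot-\eps r_*)$, and minimize $\hE f(yF_{\theta^0}+\gamma g^\sT v)$ over the ball of radius $r_*$ in $\mathcal U$. By Lemma~\ref{lem:gordon}, the expected minimum is at most $\Psi_*-\lambda r_*^2+o(1)$.

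The minimizer of least norm has a rotation invariant law in $\mathcal U$. By Jensen's inequality, projecting an isotropic Gaussian vector onto $\mathcal U$ does not increase the mean of $N_1$. So the first claim of Lemma~\ref{lem:dec} shows that this minimizer has $\E N(v)\to0$. For some $\eta'\to0$, it therefore lies with probability tending to one in
\[
\cV=\{v\in\mathcal U:\|v\|\le r_*,\ N(v)\le\eta'\}\,.
\]
Restricting to $\cV$ changes the expected minimum by $o(1)$, since the value at $v=0$ is uniformly integrable. By \eqref{eq:var}, eventually $\theta^0+\cV\subset\Theta$. Lemma~\ref{lem:swap} now gives
\begin{equation}\label{eq:upper}
\E\min_\Theta\Psi_n\le\Psi_*+o(1)\,.
\end{equation}

\medskip\noindent{\bf Step 3: lower bound.} Decompose each $\theta\in\Theta$ as $\theta'+v$ by Lemma~\ref{lem:dec}, and put
\[
\Lambda(\theta)=\cE_\ell\big(yF_{\theta'}+\gamma\|v\|\xi-\eps\|\theta\|,\ \gamma\|v\|/\sqrt\alpha\big)+\lambda\|\theta\|^2\,.
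\]
Fix $\delta,K>0$. For a center $\theta'$ and $s,r\in\delta\mathbb Z\cap[0,2R]$, take
\[
f=\min\{\ell(\cdot-\eps s),K\},\qquad \cV=\big\{v:N(v)+|v^\sT\theta'|\le\eta,\ \big|\|v\|-r\big|\le\delta\big\}\,.
\]
When $\cV$ is nonempty, Lemmas~\ref{lem:swap} and \ref{lem:gordon} show that, uniformly in the center,
\[
\E\min_{v\in\cV}\hE f(yF_{\theta'+v})\ge\cE_f(yF_{\theta'}+\gamma r\xi,\gamma r/\sqrt\alpha)-C\delta-o(1)\,.
\]
By the bounded differences inequality, the minimum falls $\delta$ below its mean with probability at most $e^{-2n\delta^2/K^2}$. This permits a union bound over the $e^{o(d)}$ triples $(\theta',s,r)$. By \eqref{eq:holder}, the truncation at $K$ changes $\cE_f$ by at most $CK^{-1/2}$. Since $\delta$ and $K$ are arbitrary,
\begin{equation}\label{eq:lower}
\inf_\Theta(\Psi_n-\Lambda)\ge-o_P(1)\,.
\end{equation}

\medskip\noindent{\bf Step 4: near minimizers of $\Lambda$.} We claim that every deterministic sequence $\theta\in\Theta$ has $\liminf\Lambda(\theta)\ge\Psi_*$, and that $\Lambda(\theta)\to\Psi_*$ forces
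\begin{equation}\label{eq:id}
\|\theta'\|\to0,\qquad \|v\|\to r_*,\qquad \|F_{\theta'}-p_*(t)\|_\Q\to0\,.
\end{equation}
Pass to a subsequence along which $\|v\|\to r$, $\|\theta\|\to s$, and $(y,t,F_{\theta'})$ converges in law under $\Q$ to some $(y,t,F)$. Since $v^\sT\theta'\to0$, we have $\|\theta'\|^2\to s^2-r^2$, and so $s\ge r$. The coefficient
\[
\E_\Q F_{\theta'}H_j(t)=c_j\sum_a\theta'_a(w_a^\sT u)^j
\]
tends to zero for $j>L$, by \eqref{eq:W}. Hence $p(t):=\E_\Q[F|t]$ belongs to $\cP$. The limit law under $\prob$ is obtained by reweighting with $q(yt)$, so it satisfies $\E[F|y,t]=p(t)$. By \eqref{eq:holder}, the convergence also holds in $W_1$.

It follows that $\lim\Lambda(\theta)=\E\ell(X)+\lambda s^2$, where $X=yF+\gamma r\xi-\eps s+\zeta$ for some $\zeta$ with $\E\zeta^2\le\gamma^2r^2/\alpha$. Let $\bar X,\bar\zeta$ be the conditional expectations given $(y,t,\xi)$. Then
\[
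\lim\Lambda(\theta)\ge\E\ell(yp+\gamma r\xi-\eps s+\bar\zeta)+\lambda s^2\ge\Psi(p,r)\ge\Psi_*\,.
\]
If equality holds throughout, then $X=\bar X$, $s=r=r_*$, $p=p_*$, and $\bar\zeta$ saturates the constraint. The last fact gives $\zeta=\bar\zeta$, and so $F=p_*(t)$.

Thus $\|\theta'\|\to0$, and $F_{\theta'}-p_*(t)\to0$ in $\Q$-probability. The part of degree above $2L+2$ tends to zero in $L^2(\Q)$ by \eqref{eq:tail}. The remaining polynomial is bounded in $L^4(\Q)$ by hypercontractivity. This proves \eqref{eq:id}.

\medskip\noindent{\bf Step 5: conclusion.} Since $\Psi_n\ge0$, relations \eqref{eq:upper} and \eqref{eq:lower} and Step 4 give $\min_\Theta\Psi_n\to\Psi_*$ in probability. So \eqref{eq:id} holds in probability, uniformly over the minimizers on $\Theta$. By \eqref{eq:var} and the choice of $R$, all of them are interior points with probability tending to one. By convexity they are then exactly the global minimizers.

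By \eqref{eq:id} and Lemma~\ref{lem:clt}, $\|\hth\|\to r_*$, and the test law of $yF_{\hth}$ converges to that of $yp_*(t)+\gamma r_*\xi$. This law has no atoms. That is clear if $r_*>0$. If $r_*=0$, then $p_*$ minimizes the logistic risk and hence is the log-odds $2mt$. The convergence of both risks follows.\qed

\subsection{Proof of Theorem~\ref{thm:threshold}}\label{pf:threshold}
Let $p_0(t)=2mt$ and $\omega=-\ell'(yp_0)=(1-y\tanh(mt))/2>0$. Since $2y\omega=y-\E[y|z]$,
\begin{equation}\label{eq:omega}
\E[y\omega\,|\,z]=0,\qquad \E\omega=V/2,\qquad \E\omega^2=V/4\,.
\end{equation}
The tangent inequality $\ell(X)\ge\ell(yp_0)-\omega(X-yp_0)$ and Cauchy--Schwarz give
\[
\Psi(p,r)\ge\Psi(p_0,0)+rD,\qquad D=\tfrac12\big(\eps V-\gamma\sqrt{V/\alpha}\big)\,.
\]
If $\alpha\ge\alpha_*$, then $D\ge0$, so $(p_*,r_*)=(p_0,0)$. This proves (a).

If $\alpha<\alpha_*$, take $p=p_0$ and $\zeta=2\gamma r\omega/\sqrt{\alpha V}$. This choice is feasible, and the objective has derivative $D<0$ at $r=0$. Since $p_0$ minimizes $\Psi(\cdot,0)$, we get $r_*>0$. Given $(y,t)$, the limiting score is then a nondegenerate Gaussian. It falls in $(0,\eps r_*]$ with positive probability, so $\AR_\infty>\SR_\infty$. Also, $\SR_\infty$ is the risk of the randomized rule $\sign(p_*(t)+\gamma r_*\xi)$. This rule disagrees with $\sign(t)$ with positive probability at every $t\ne0$, so $\SR_\infty>\SR^*$.

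Finally, let $Z=\kappa-yp-\gamma\xi$ with $\kappa>0$. By \eqref{eq:omega}, $\E Z_+\omega>\E Z\omega=\kappa V/2$. Expanding the square, we obtain
\begin{equation}\label{eq:hinge}
\E(Z_+-2\kappa\omega)^2<\E Z_+^2-\kappa^2V\,.
\end{equation}
The minimum defining $S(\kappa)$ is attained, by coercivity. Hence $S(\kappa)>\kappa^2V$, and $\asep<\alpha_*$.\qed

\subsection{Proof of Theorem~\ref{thm:worst}}\label{pf:worst}
Let $\bar p_\kappa$ attain $S(\kappa)$, and put $Z=\kappa-y\bar p_\kappa-\gamma\xi$. Strict convexity of the square determines $Z_+$. Since $\xi$ is unbounded, $Z_+$ determines $\bar p_\kappa$, which is therefore unique. We first fix $L$ and identify two limits. In both we use the bound
\begin{equation}\label{eq:pbound}
c\|p_*\|_\Q-Cr_*\le\Psi^0(p_*,r_*)\le\Psi(0,0)=\log2\,.
\end{equation}

\noindent{\bf The limit $\alpha\downarrow\asep$ with $\lambda=0$.} Take $\kappa=\eps$. At $\alpha=\asep$, adding $(\bar p_\eps,1,Z_+)$ to a feasible triple $(p,r,\zeta)$ preserves feasibility and adds $Z_-$ to the argument of $\ell$. This strictly lowers the objective, so $\Psi$ has no minimizer at $\asep$. By continuity, $(p_*,r_*)$ has no bounded subsequence as $\alpha\downarrow\asep$. Then \eqref{eq:pbound} shows that $r_*\to\infty$, that $p_*/r_*$ is bounded, and that $\Psi^0(p_*/r_*,1)\to0$. By \eqref{eq:rec}, every limit point of $p_*/r_*$ attains $S(\eps)$. Hence $p_*/r_*\to\bar p_\eps$.

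\medskip\noindent{\bf The limit $\lambda\downarrow0$ with $\alpha<\asep$.} The function $S$ is continuous, strictly increasing and unbounded. Let $\kappa>\eps$ solve $S(\kappa)=\gamma^2/\alpha$. The choice $\zeta=rZ_+$ shows that
\begin{equation}\label{eq:compare}
\Psi(r\bar p_\kappa,r)\le\ell(r(\kappa-\eps))+\lambda r^2\,.
\end{equation}
Thus $\Psi_*\to0$. Since $\Psi$ stays away from zero on bounded sets, \eqref{eq:pbound} again gives $r_*\to\infty$, with $p_*/r_*$ bounded.

Let $\zeta_*$ be optimal and put $Y=yp_*/r_*+\gamma\xi+\zeta_*/r_*$. Using \eqref{eq:compare} at $r=r_*$, we get $\E\ell(r_*(Y-\eps))\le\ell(r_*(\kappa-\eps))$. For $0<\delta<\kappa-\eps$, Markov's inequality yields
\[
\prob(Y\le\kappa-\delta)\le\frac{\ell(r_*(\kappa-\eps))}{\ell(r_*(\kappa-\eps-\delta))}\to0\,.
\]
Hence $(\kappa-yp_*/r_*-\gamma\xi)_+\le\zeta_*/r_*+o_P(1)$. By Fatou's lemma, every limit point $p$ of $p_*/r_*$ satisfies $\E(\kappa-yp-\gamma\xi)_+^2\le\gamma^2/\alpha=S(\kappa)$. So $p_*/r_*\to\bar p_\kappa$.

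In both limits, we conclude that
\begin{equation}\label{eq:normalized}
\SR_\infty\to\prob(\kappa-Z\le0),\qquad \AR_\infty\to\prob(\kappa-Z\le\eps)\,.
\end{equation}

\noindent{\bf The limit $L\to\infty$.} The law of $t$ is symmetric with Gaussian tails, so odd polynomials approximate $\tanh(mt)$ in $L^2(\prob)$. Each of them belongs to $\cP_L$ for large $L$, and $\gamma_L\to0$. Since $\E(1-y\tanh(mt))^2=V$, this and \eqref{eq:hinge} give $S_L(\kappa)\to\kappa^2V$.

For (a), put $\kappa_L=\eps$. For (b) with $\rho<1$, we have $\gamma_L^2/\alpha=\eps^2V/\rho$. So $\alpha<\asep$ for large $L$, and by monotonicity the solution $\kappa_L$ of $S_L(\kappa_L)=\eps^2V/\rho$ tends to $\eps/\sqrt\rho$. In either case $S_L(\kappa_L)-\kappa_L^2V\to0$, and \eqref{eq:hinge} gives $Z_+-2\kappa_L\omega\to0$ in $L^2$. As $\omega>0$, it follows that
\[
(\kappa_L-Z)/\kappa_L\to1-2\omega=y\tanh(mt)\quad\text{in probability}.
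\]
The limit has no atoms and is less than one. Substituting into \eqref{eq:normalized} proves (a), and (b) for $\rho<1$. The case $\rho\ge1$ is Theorem~\ref{thm:threshold}(a).

It remains to check the maps \eqref{eq:maps}. By integration by parts, $\sqrt{j!}\,c_j$ is the Gaussian mean of the $j$-th distributional derivative of $\vph$. For $\sign$ this is a nonzero multiple of $H_{j-1}(0)$, which is nonzero for odd $j$. The second derivative of $\sign(s)s^2$ is $2\,\sign(s)$. Finally, $\tanh'$ has a positive Fourier transform, so the coefficient $c_{2i+1}$ of $\tanh$ has sign $(-1)^i$.\qed

\subsection{Proof of Proposition~\ref{pro:cure}}\label{pf:cure}
Put $\ell_0=\E\ell(yp_0)$. Lemma~\ref{lem:approx} provides $\theta^0$ with $\eps'\|\theta^0\|=o_P(1)$ and $\|F_{\theta^0}-p_0\|_\Q=o_P(1)$. Hence $\Psi_n(\theta^0)=\ell_0+o_P(1)$. The tangent inequality gives, for all $\theta$,
\[
\Psi_n(\theta)\ge\hE[\ell(yp_0)+\omega yp_0]+\|\theta\|\big(\eps'\,\hE\omega-\|\hE[\omega yx]\|\big)\,.
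\]
By \eqref{eq:omega}, the first term tends to $\ell_0$, and $\E\|\hE[\omega yx]\|^2\le Cd/n\ll(\eps')^2$. So a minimizer exists with probability tending to one, and $\eps'\|\hth\|=o_P(1)$.

Applying \eqref{eq:rad} with $r=1/\eps'$, we find that the population logistic risk of $\hth$ is at most $\ell_0+o_P(1)$. The excess over $\ell_0$ is the mean Kullback--Leibler divergence between the true and fitted label distributions. By Pinsker's inequality, $F_{\hth}\to2mt$ in probability. Since $\eps\|\hth\|=o_P(1)$ for $\eps\le\eps'$, the adversarial risk tends to $\prob(yt\le0)=\SR^*$.\qed

\end{document}
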